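\documentclass[letterpaper,onecolumn]{IEEEtran}

\title{Sharp Cumulative Regret Bounds for the Piyavskii--Shubert Algorithm and a Variant That Improves on It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\usepackage[capitalize]{cleveref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\maketitle

\begin{abstract}
We determine the worst-case cumulative regret of the Piyavskii--Shubert algorithm in noiseless global optimization. For $L$-Lipschitz continuous functions on $[0,1]$, Gokcesu and Gokcesu bounded the regret of $T$ queries by $2L\log_2(4T)$, and Ozaki and Liu lowered this to $2L$. We prove the bound $(\frac32-\frac{1}{2T-2})L$ and show that it is best possible whenever $T\geq2$ is a power of two. On each individual function, the total regret is at most three times that of any no-regret algorithm. For $H$-Lipschitz smooth functions with a stationary minimizer, the exact worst case is $H/2$. We then show that the algorithm is not minimax optimal: a variant that clips its queries has regret at most $4L/3$, while no algorithm can guarantee less than $L$. Finally, we determine the minimax regret up to universal constants for every continuous regularity condition on the extrema, and for Lipschitz functions on every compact metric space.
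\end{abstract}

\section{Introduction}
When a system is tuned while it operates, every trial setting has a cost, and a search method should be judged on all of its trials. Global optimization under cumulative regret models this situation. An unknown continuous loss $f\colon[0,1]\to\mathbb{R}$ is queried at points $x_1,x_2,\ldots$, and each query returns the exact value $f(x_t)$. Let $x_*$ be a global minimizer and $f_*\triangleq f(x_*)$. The cumulative regret is
\[
R_T\triangleq\sum_{t=1}^T\big(f(x_t)-f_*\big).
\]

The classical method for a loss of known regularity is due to Piyavskii \cite{piyavskii} and Shubert \cite{shubert}. It queries the point at which the past evaluations allow the lowest value. We ask how large its regret can be, and whether another method can do better. The benchmark for a function class $\mathcal{F}$ is the minimax regret
\[
V_T(\mathcal{F})\triangleq\inf\,\sup_{f\in\mathcal{F}}\E[R_T],
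\]
where the infimum is over all algorithms, which may be randomized and may know $T$.

\section{Related works}
Early analyses of the Piyavskii--Shubert algorithm count the evaluations needed for a given accuracy. Danilin \cite{danilin} began this study, and Hansen et al.\ \cite{hansen} compared the count sharply with that of the best possible algorithm. Bouttier et al.\ \cite{bouttier} and Bachoc et al.\ \cite{bachoc} obtained instance-dependent bounds in higher dimensions. Malherbe and Vayatis \cite{malherbe} analyzed a randomized variant and gave lower bounds on the simple regret.

Our starting point is the cumulative regret analysis of Gokcesu and Gokcesu \cite{gokcesu}. They proved\footnote{Logarithms are in base $2$.} $R_T\leq2L\log(4T)$ for $L$-Lipschitz continuous functions and $R_T\leq H$ for $H$-Lipschitz smooth functions. They also studied a regularity condition imposed only at the extrema, and showed that a simpler midpoint variant (see also \cite{binary}) is within a logarithmic factor of optimal when this regularity is convex or concave. Their later papers \cite{multi,holder} treat Lipschitz and H\"older functions on cubes.

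The closest result is that of Ozaki and Liu \cite{ozaki}, who removed the logarithm in the Lipschitz case. They showed that the regrets of any two queries sum to at most $3L$ times their distance. Summing over neighboring queries gives $R_T\leq2L$ for every initial point, which is the best earlier bound known to us. They also determined the order of the regret on Euclidean cubes. Their lower bound, for functions with values in $[0,1]$, is $\min(T,L)/(4\sqrt{2\pi e})$ in dimension one.

For other function classes, Singh \cite{singh} stated noiseless rates on Besov balls, and Iwazaki \cite{iwazaki} and Liu \cite{liu} proved bounded regret for GP-UCB, the latter at the critical Mat\'ern smoothness. These results concern the order of the regret. With noisy evaluations, Kleinberg et al.\ \cite{kleinberg} characterized the optimal regret exponent of each metric space.

\section{Main results and contributions}
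Besides Lipschitz continuity and smoothness, we use the regularity of \cite{gokcesu}. An end of $[0,1]$ counts as a local extremum when it is one relative to $[0,1]$.

\begin{definition}\label{def:reg}
Let $d\colon[0,1]\to\mathbb{R}$ be continuous and nondecreasing, with $d(0)=0$ and $d(s)>0$ for $s>0$. The class $\mathcal{F}_d$ consists of the continuous functions $f$ such that $|f(x)-f(x_E)|\leq d(|x-x_E|)$ for all $x\in[0,1]$ and all local extrema $x_E$ of $f$.
\end{definition}

Throughout, $T\geq2$, and $\mu(f)\leq1$ is the Lebesgue measure of $\{x\in[0,1]:f(x)>f_*\}$. Our first result gives the exact constants for the traditional algorithm. In the Lipschitz case, the new ingredient is that the two intervals created by a query have equal scores. Hence the costliest queries can be compared with both of their neighbors at once.

\begin{result}[Regret of the Traditional Algorithm]
For every $L$-Lipschitz continuous $f$,
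\[
R_T\leq\Big(\frac32-\frac{1}{2T-2}\Big)L\,\mu(f).
\]
The factor is best possible when $T$ is a power of two. The supremum of $R_T$ over $f$ and $T$ is exactly $3L/2$, and this remains true for every initial point. Every algorithm with sublinear regret on all $L$-Lipschitz functions has total regret at least $L\mu(f)/2$ on each $f$.

For $H$-Lipschitz smooth functions with $f'(x_*)=0$, the worst-case regret is exactly $H/2$. On $\mathcal{F}_d$ with $d(s)=Ks^p$, the regret is at most $2K$ for all $p\geq1$.
\end{result}

Thus no analysis of the traditional algorithm can go below $3L/2$. A small change to the algorithm does.

\begin{result}[Regret of the Clipped Algorithm]
If each query is clipped to the third of its interval next to the better boundary point, then $R_T\leq4L/3$ for every $L$-Lipschitz continuous $f$. The minimax regret lies between $L$ and $4L/3$.
\end{result}

Next, we close the logarithmic optimality gap left in \cite{gokcesu}, without assuming convexity or concavity.

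\begin{result}[Regret of the Simpler Algorithm]
Let $M_T(d)\triangleq\max_{n\in\{1,\ldots,T\}}n\,d(\frac{1}{2n})$. Then $M_T(d)/6\leq V_T(\mathcal{F}_d)\leq10M_T(d)$, and the midpoint variant achieves the upper bound.
\end{result}

As an extension, we show that the Piyavskii--Shubert algorithm is within a factor $18$ of the minimax regret on every compact metric space and at every horizon. The regret is governed by the largest sum of radii of $T$ disjoint balls. The order of the covering numbers does not determine it.

\section{Global optimization algorithmic framework}
We use the framework of \cite{gokcesu}, given in \cref{alg}. It includes the removal of candidates that cannot improve on the best evaluation, which \cite{gokcesu} suggests in a remark and uses in its proofs. A \emph{cell} is an interval $[x_l,x_r]$ between two queries that are neighbors at some time. We write $\ell=x_r-x_l$, $f_l=f(x_l)$ and $f_r=f(x_r)$. A rule gives each cell a candidate in its interior and a score. A cell without a candidate has score $+\infty$.

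\begin{algorithm}[!t]
\caption{Global Optimization Algorithmic Framework}\label{alg}
\begin{algorithmic}[1]
\STATE Query $0$ and $1$. The only current cell is $[0,1]$.
\WHILE{some current cell has a score below the lowest evaluation}
\STATE Take a current cell of lowest score and query its candidate.
\STATE Split the cell at this point, and replace it with its two children.
\ENDWHILE
\STATE From now on, repeat a query with the lowest evaluation.
\end{algorithmic}
\end{algorithm}

\begin{definition}\label{def:rules}
We consider three rules. The first and the third are those of \cite{gokcesu}.
\begin{itemize}
\item The \emph{traditional} rule takes a strictly increasing $d$. If $|f_l-f_r|<d(\ell)$, the candidate is the solution $x$ of
\[
f_l-d(x-x_l)=f_r-d(x_r-x),
\]
and the score is the common value of the two sides.
\item The \emph{clipped} rule takes $d(s)=Ls$ and has the same scores as the traditional rule. If $|f_l-f_r|<L\ell$, the candidate lies at distance
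\[
\min\Big(\frac{\ell}{3},\ \frac{\ell}{2}-\frac{|f_l-f_r|}{2L}\Big)
\]
from the boundary point with the lower value (either one in case of a tie). The second entry is the distance used by the traditional rule.
\item The \emph{simpler} rule takes any $d$. If $|f_l-f_r|\leq d(\ell)$, the candidate is the midpoint and the score is $\min(f_l,f_r)-d(\ell/2)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:valid}
Suppose $f(x)-f_*\leq d(|x-x_*|)$ for all $x$. Under each rule, every split cell has score at most $f_*$, and repeated queries have zero regret.
\end{lemma}
\begin{proof}
Both claims are clear once $x_*$ has been queried. Before that, $x_*$ is interior to a current cell. For the first two rules, this cell has $f_l,f_r\in[f_*,f_*+d(\ell))$, so it has a candidate. Its score is the minimum over the cell of $\max(f_l-d(x-x_l),f_r-d(x_r-x))$, and this function is at most $f_*$ at $x_*$. For the simpler rule, $f_l,f_r\in[f_*,f_*+d(\ell)]$ and one boundary point is within $\ell/2$ of $x_*$, so the score is again at most $f_*$. Hence the lowest score is at most $f_*$. If the loop stops, the lowest evaluation is therefore $f_*$.
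\end{proof}

Our upper bounds are nondecreasing in $T$, so in their proofs for \cref{alg} we drop the repeated queries. We also shift $f$ so that $f_*=0$. For a cell $J$, let $S(J)$ be the total regret of those among the first $T$ queries that lie in the interior of $J$.

\begin{remark}
For Lipschitz functions on a compact metric space $(X,\rho)$, the traditional algorithm is usually stated with an arbitrary initial point $x_1$ and the selection
\begin{equation}\label{eq:env}
x_{t+1}\in\argmin_{x\in X}F_t(x),\qquad F_t(x)\triangleq\max_{\tau\leq t}\big(f(x_\tau)-L\rho(x,x_\tau)\big).
\end{equation}
This is the form analyzed in \cite{ozaki}. Since $F_t\leq f$, it satisfies $F_t(x_{t+1})\leq f_*$.
\end{remark}

\section{Regret analysis of the traditional Piyavskii--Shubert variants}

\subsection{Optimizing Lipschitz continuous functions}\label{sec:lip}
Let $|f(x)-f(y)|\leq L|x-y|$ and $d(s)=Ls$. In the proofs we rescale to $L=1$. The \emph{slack} of a cell with length $\ell$ and boundary values $a,b$ is $w\triangleq\ell-a-b$. We call the cell \emph{live} if $w\geq0$. These notions depend on $f_*$ and are used only in the analysis.

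\begin{lemma}\label{lem:cell}
Let $L=1$ and $f_*=0$.
\begin{enumerate}
\item Every split cell is live.
\item A cell that contains a zero of $f$ is live, and its zeros have measure at most $w$.
\item If a cell is split by the traditional rule and the new evaluation is $y$, then $y\leq2\min(a,b)+w/2$, and both children have slack $w/2-y$.
\end{enumerate}
\end{lemma}
\begin{proof}
A cell with a candidate has score $-w/2$, so \cref{lem:valid} gives the first claim. A zero is at distances at least $a$ and $b$ from the respective boundary points, which gives the second. The candidate is at distances $a+w/2$ and $b+w/2$ from these points, which gives the third.
\end{proof}

We next bound the regret along a chain of live cells.

\begin{lemma}\label{lem:chain}
Let $z_0<\cdots<z_N$, $N\geq0$, be queries with values $v_i=f(z_i)$. Suppose each $[z_{i-1},z_i]$ is a live cell with slack $w_i$, whose interior contains either no query or only its traditional candidate. Let $A$ be the set of indices of the second kind, and $Q$ the total regret of the queries in $[z_0,z_N]$. Then
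\begin{equation}\label{eq:chain}
\frac32(z_N-z_0)-Q\ \geq\ \sum_{i\in A}\big(w_i+|v_i-v_{i-1}|\big)+\sum_{i\notin A}\Big(\frac32w_i+v_{i-1}+v_i\Big)-\frac{v_0+v_N}{2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $y_i$ be the value at the candidate for $i\in A$, and let $y_i=0$ otherwise. Since $z_i-z_{i-1}=v_{i-1}+v_i+w_i$ and
\[
Q=\frac{v_0+v_N}{2}+\sum_{i=1}^N\Big(\frac{v_{i-1}+v_i}{2}+y_i\Big),
\]
the left side of \eqref{eq:chain} equals
\[
\sum_{i=1}^N\Big(\frac32w_i+v_{i-1}+v_i-y_i\Big)-\frac{v_0+v_N}{2}.
\]
For $i\in A$, substitute $y_i\leq2\min(v_{i-1},v_i)+w_i/2$ from \cref{lem:cell}.
\end{proof}

\begin{theorem}\label{thm:main}
For an $L$-Lipschitz continuous function $f$, the traditional rule with any tie-breaking has
\[
R_T\leq\Big(\frac32-\frac{1}{2T-2}\Big)L\,\mu(f).
\]
\end{theorem}
\begin{proof}
By \cref{lem:cell}, either both children of a split cell are live or neither is. Call the splitting query \emph{inner} in the first case and \emph{terminal} in the second. The queries $0$ and $1$ are also inner. The cell $[0,1]$ is live, and only live cells are split. Hence the inner queries $0=z_0<\cdots<z_N=1$ satisfy the hypothesis of \cref{lem:chain}, where $A$ indexes the cells with a terminal query and $Q=R_T$.

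A cell indexed by $A$ contains no zero of $f$, because neither child is live. So at least one index is not in $A$. With $\mu=\mu(f)$, \cref{lem:cell} also gives
\begin{equation}\label{eq:W}
W\triangleq\sum_{i=1}^Nw_i\ \geq\ \sum_{i\notin A}w_i\ \geq\ 1-\mu.
\end{equation}

Cut the sequence $z_0,\ldots,z_N$ into blocks by separating $z_{i-1}$ from $z_i$ for each $i\notin A$. No block contains both $z_0$ and $z_N$. Let $m_B$ be the largest $v_i$ in a block $B=\{z_j,\ldots,z_k\}$. The terms on the right side of \eqref{eq:chain} that involve $v_j,\ldots,v_k$ sum to
\[
v_j+\sum_{i=j+1}^k|v_i-v_{i-1}|+v_k\ \geq\ 2m_B
\]
if $0<j\leq k<N$. If $j=0$, they sum to
\[
-\frac{v_0}{2}+\sum_{i=1}^k|v_i-v_{i-1}|+v_k\ \geq\ m_B-\frac{v_0}{2}\ \geq\ \frac{m_B}{2},
\]
and the case $k=N$ is symmetric. Together with \eqref{eq:W}, this yields
\begin{equation}\label{eq:blocks}
\frac32-R_T\ \geq\ W+\frac{1-\mu}{2}+\frac12\sum_Bm_B.
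\end{equation}

A block of $n$ inner queries encloses $n-1$ terminal queries, so it accounts for $2n-1$ queries. Consider the sum $\sum_{i=1}^N(v_{i-1}+v_i)=1-W$. If the block contains $z_0$ or $z_N$, its values occur in this sum $2n-1$ times, and $2n-1\leq T-1$. Otherwise they occur $2n$ times, and $2n-1\leq T-2$. Therefore $1-W\leq(T-1)\sum_Bm_B$, and \eqref{eq:blocks} gives
\[
\frac32-R_T\ \geq\ W+\frac{1-\mu}{2}+\frac{1-W}{2T-2}\ \geq\ \frac32(1-\mu)+\frac{\mu}{2T-2}.
\]
The last step holds by \eqref{eq:W}, since the middle expression increases with $W$. Rearranging proves the theorem.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $T\geq2$ be a power of two. If ties are broken in favor of the leftmost cell, the supremum of $R_T$ over $L$-Lipschitz continuous functions equals $(\frac32-\frac{1}{2T-2})L$. With any tie-breaking, the supremum of $R_{T+1}$ is at least this large.
\end{theorem}
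\begin{proof}
Let $N=T/2$, $0<m<1/(2N-1)$ and $h=(1+m)/N$. Then $h>2m$ and $(N-1)h<1-m$. The function
\[
f(x)=\begin{cases}
m+\operatorname{dist}(x,h\mathbb{Z}),&0\leq x\leq(N-1)h,\\
\min(m,1-x),&(N-1)h\leq x\leq1,
\end{cases}
\]
is $1$-Lipschitz, with $f_*=f(1)=0$. The formulas for the candidate and the score depend on the right boundary only through $x_r-f_r$. So the evaluation $f(1)=0$ acts like a value $m$ at the point $1+m=Nh$.

The algorithm therefore bisects $[0,Nh]$ level by level, and a piece of length $\lambda\geq h$ has score $m-\lambda/2<0$. The first $N+1$ queries are $0,h,\ldots,(N-1)h$ and $1$, in some order, with total regret $Nm$. The $N$ current cells then have equal scores, and their children have larger scores by \cref{lem:cell}. Each of the $N-1$ leftmost cells costs $m+h/2>2m$. These cells are all split by time $T$ under leftmost tie-breaking, and by time $T+1$ in any case. The regret is then at least $(3N-2)m$. As $m\to1/(2N-1)$, this tends to $\frac32-\frac{1}{2T-2}$.
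\end{proof}

The same constant is exact in the setting of \cite{ozaki}, where the initial point is arbitrary.

\begin{corollary}\label{cor:start}
Run \eqref{eq:env} on $[0,1]$ with any initial point and any tie-breaking. The supremum of $R_T$ over all $T$ and all $L$-Lipschitz continuous functions is $3L/2$.
\end{corollary}
\begin{proof}
A repeated query has $f(x_{t+1})=F_t(x_{t+1})\leq0$ and can be ignored. Between neighboring queries, $F_t$ depends only on these two. Beyond the outermost queries, it decreases toward the ends of $[0,1]$. So the first query on either side of $x_1$ is an end of $[0,1]$ at distance at least $f(x_1)$ from $x_1$. Every other new query is the traditional candidate of a live cell.

Call $x_1$ inner, and call a queried end inner if the cell between it and $x_1$ is live. Classify the other queries as in \cref{thm:main}. Then \cref{lem:chain} applies to the inner queries $z_0<\cdots<z_N$. There is at most one query to the left of $z_0$. If there is one, it is $0$, and we have $z_0=x_1$ and $v_0\leq z_0$, so it costs at most $v_0+z_0\leq(3z_0+v_0)/2$. Likewise, the regret to the right of $z_N$ is at most $(3(1-z_N)+v_N)/2$.

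Suppose $x_*\in[z_0,z_N]$. Then either some index is not in $A$, or $N=0$ and $v_0=0$. By the triangle inequality, the right side of \eqref{eq:chain} is at least $(v_0+v_N)/2$. Adding the three parts gives $R_T\leq3/2$.

Suppose $x_*<z_0$. Then $v_0\leq z_0$, and $0$ has not been queried, since it would be inner. The right side of \eqref{eq:chain} is at least $(v_N-v_0)-(v_0+v_N)/2\geq(v_N-3z_0)/2$. Again $R_T\leq3/2$. The case $x_*>z_N$ is symmetric.

For sharpness, place a scaled copy of the function from \cref{thm:sharp} on $[0,x_1]$ and a reflected scaled copy on $[x_1,1]$, both vanishing at $x_1$. The nondecreasing sequence $\min F_t=F_t(x_{t+1})\geq-\min_{\tau\leq t}|x_{t+1}-x_\tau|$ tends to $0$ by compactness. Hence both ends are queried, and every cell of negative score is eventually split. The two sides together cost at least $(3N-2)m$, with $N$ and $m$ as in \cref{thm:sharp}. This is arbitrarily close to $3/2$.
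\end{proof}

We now show that $\mu(f)$ is the right measure of difficulty for every single function. The proof adapts the covering viewpoint of \cite{danilin,hansen} to the cumulative regret.

\begin{theorem}\label{thm:instance}
Consider a possibly randomized algorithm that does not depend on the horizon and has $\E[R_T]=o(T)$ on each $L$-Lipschitz continuous function. On every such function $f$, almost surely $\lim_{T\to\infty}R_T\geq L\mu(f)/2$. Thus the total regret of the traditional rule on $f$ is at most three times that of this algorithm.
\end{theorem}
\begin{proof}
For $z\in[0,1]$ and $\eta>0$, the function $g(x)=\min(f(x),|x-z|-\eta)$ is $1$-Lipschitz and has minimum $-\eta$. It equals $f$ outside $U_{z,\eta}=\{x:|x-z|<f(x)+\eta\}$. Run the algorithm on $f$ and $g$ with the same randomness. If the run on $f$ never enters $U_{z,\eta}$, the runs coincide, and each query costs at least $\eta$ on $g$. This event must have probability zero.

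Every $U_{z,\eta}$ contains a set of the same form with rational parameters. So, almost surely, the run on $f$ satisfies
\[
\inf_t\big(|x_t-z|-f(x_t)\big)\leq0\qquad\text{for all }z\in[0,1].
\]
We may assume $\sum_tf(x_t)<\infty$. If $f(z)>0$, then $|x_t-z|-f(x_t)\geq f(z)-2f(x_t)>f(z)/2$ for all large $t$, so the infimum is attained. Hence the intervals $[x_t-f(x_t),x_t+f(x_t)]$ cover $\{f>0\}$, and $2\sum_tf(x_t)\geq\mu(f)$. The last claim follows from \cref{thm:main}.
\end{proof}

\subsection{Optimizing Lipschitz smooth functions}
Let $|f'(x)-f'(y)|\leq H|x-y|$ and $d(s)=Hs^2/2$. We assume $f'(x_*)=0$, so that \cref{lem:valid} applies. This assumption is also used in \cite{gokcesu}, and it is automatic for an interior minimizer. Without it, linear functions make the regret arbitrarily large.

\begin{lemma}\label{lem:smooth}
Let $H=2$ and $f_*=0$. Let $J$ be a cell produced by the traditional rule, with length $\ell$ and boundary values $a,b$.
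\begin{enumerate}
\item If $|a-b|\leq\ell^2$, then $S(J)\leq\ell^2-|a-b|$.
\item If $x_*\in J$, then $S(J)\leq\ell^2-a-b$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, call a cell live if $\sqrt a+\sqrt b\leq\ell$. A cell that contains $x_*$ is live. We use induction on the number of queries inside $J$. If there are none, both claims are immediate.

Otherwise, let the candidate be at distances $u$ and $u'$ from the boundary points with values $a$ and $b$, and let $y$ be its value. The score is $s=a-u^2=b-u'^2\leq0$. In particular, every split cell is live. Since $f(x)+x^2$ is convex,
\[
y\leq\frac{u'a+ub}{\ell}+uu'=s+2uu'\leq2uu'.
\]
By symmetry let $u\leq u'$. If neither child is live, then $x_*\notin J$ and
\[
S(J)=y\leq2uu'+2u^2=\ell^2-|a-b|.
\]

Now suppose some child is live. We claim $y\leq u^2$. This is clear if the child of length $u$ is live. If the other one is, then $\sqrt y\leq u'-\sqrt b\leq u$, because $b=a+u'^2-u^2\geq(u'-u)^2$. Thus $a,y\in[0,u^2]$ and $b,y\in[0,u'^2]$, so the first claim applies to both children. We obtain
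\[
S(J)\leq2uu'+\big(u^2-|a-y|\big)+\big(u'^2-|y-b|\big)\leq\ell^2-|a-b|.
\]
If $x_*$ lies in the child of length $u$, the second claim for that child gives
\[
S(J)\leq y+(u^2-a-y)+(u'^2-b+y)\leq\ell^2-a-b.
\]
The same computation, with the roles exchanged, applies if $x_*$ lies in the other child.
\end{proof}

\begin{theorem}\label{thm:smooth}
For an $H$-Lipschitz smooth function with $f'(x_*)=0$, the traditional rule has $R_T\leq H/2$. Equality holds for $f(x)=Hx^2/2$.
\end{theorem}
\begin{proof}
Rescale to $H=2$. The second claim of \cref{lem:smooth} gives $R_T=f(0)+f(1)+S([0,1])\leq1$. For $f(x)=x^2$, the query at $1$ alone costs $1$.
\end{proof}

\subsection{Optimizing functions with convex regularity}
For $d(s)=Ks^p$, the bound of \cite{gokcesu} is $2K\min(\log(4T),(1-\gamma)^{-1})$ with $\gamma=(2^p-1)^{-1}$. Its supremum over $T$ diverges as $p\to1$. The following bound is uniform in $p$.

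\begin{theorem}\label{thm:convex}
If $d$ is convex and $f\in\mathcal{F}_d$, the traditional rule has $R_T\leq2d(1)$.
\end{theorem}
\begin{proof}
Convexity implies that $d$ is strictly increasing and $d(s)\leq s\,d(1)$. Let $0=z_0<\cdots<z_n=1$ be all the queries, with values $v_i$. Then
\begin{equation}\label{eq:tv}
R_T=\sum_{i=1}^n\min(v_{i-1},v_i)+\frac{v_0+v_n}{2}+\frac12\sum_{i=1}^n|v_i-v_{i-1}|.
\end{equation}
We have $v_0+v_n\leq d(x_*)+d(1-x_*)\leq d(1)$. A split cell has score at most $0$, so a child of length $\lambda$ inherits a boundary value of at most $d(\lambda)$. Hence the first sum in \eqref{eq:tv} is at most $\sum_id(z_i-z_{i-1})\leq d(1)$. This also holds if $n=1$.

It remains to bound the last sum by $d(1)$. Define the variation of a finite set as the sum of the absolute differences of $f$ over its neighboring points. Among the sets of at most $n+2$ points that contain $0$, $x_*$ and $1$, the largest variation is attained, by compactness. It is at least the last sum in \eqref{eq:tv}. Take a maximizing set with as few points as possible.

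At each of its points other than $0,x_*,1$, the value is strictly above both neighboring values or strictly below both, since otherwise the point could be deleted. Such a point is a local extremum of $f$, since otherwise a small move would increase the variation. So each pair of neighbors includes $x_*$ or an interior local extremum. By \cref{def:reg}, a pair at distance $s$ contributes at most $d(s)\leq s\,d(1)$, and the variation is at most $d(1)$.
\end{proof}

\section{Regret analysis of the clipped Piyavskii--Shubert variant}
In \cref{thm:sharp}, most of the regret comes from queries at the centers of barely live cells, where $f$ has a peak. The clipped rule lowers this cost by staying close to the better boundary point. The price is that one child may be live while the other is not.

We keep the notions of slack and live cells from \cref{sec:lip}. The first two claims of \cref{lem:cell} still hold, because the scores are unchanged. Define
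\[
\varphi(\ell,e)\triangleq\min\Big(\frac43\ell-e,\ 2(\ell-e)\Big).
\]

\begin{lemma}\label{lem:clip}
Let $L=1$ and $f_*=0$. Let $J$ be a live cell produced by the clipped rule, with length $\ell$ and boundary values $e,e'$ in either order. Then
\begin{align}
S(J)&\leq\varphi(\ell,e),\label{eq:c1}\\
S(J)&\leq\varphi(\ell,e)-e'\qquad\text{if }x_*\in J.\label{eq:c2}
\end{align}
\end{lemma}
\begin{proof}
Let $a\leq b$ be the boundary values, so that $a+b\leq\ell$. Since $\varphi(\ell,e)+e$ is nonincreasing in $e$, it suffices to treat $e=b$, $e'=a$. We use induction on the number of queries inside $J$. If there are none, then $S(J)=0\leq\ell-b-a\leq\varphi(\ell,b)-a$.

Otherwise, $J$ is split at distance $u=\min(\ell/3,(\ell+a-b)/2)$ from the boundary point with value $a$. Let $y$ be the new evaluation. The child $J_1$ has length $u$ and values $a,y$, and the child $J_2$ has length $\ell-u$ and values $y,b$. We have $S(J)=y+S(J_1)+S(J_2)$. The slack of $J_2$ exceeds that of $J_1$ by $\ell+a-b-2u\geq0$, and this difference is zero unless $u=\ell/3$. A child that is not live is never split and does not contain $x_*$. This leaves three cases.

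\emph{Case 1: neither child is live.} Then $x_*\notin J$ and $S(J)=y\leq a+u$. We have $a\leq\ell-b$, $u\leq\ell/3$ and $u\leq(\ell-b+a)/2\leq\ell-b$. Hence $a+u\leq\varphi(\ell,b)$.

\emph{Case 2: both children are live.} From the definition of $\varphi$,
\begin{equation}\label{eq:add}
\tfrac43u+\varphi(\ell-u,b)\leq\varphi(\ell,b).
\end{equation}
By \eqref{eq:c1} for the children,
\[
y+S(J_1)\leq\tfrac43u,\qquad S(J_2)\leq\varphi(\ell-u,b),
\]
and \eqref{eq:add} gives \eqref{eq:c1} for $J$. If $x_*\in J_1$, then \eqref{eq:c2} for $J_1$ lowers the first bound by $a$. If $x_*\in J_2$, we instead use \eqref{eq:c1} for $J_1$ with $e=a$ and \eqref{eq:c2} for $J_2$ with $e=b$:
\[
S(J_1)\leq\tfrac43u-a,\qquad y+S(J_2)\leq\varphi(\ell-u,b).
\]
In both situations, \eqref{eq:add} gives \eqref{eq:c2} for $J$.

\emph{Case 3: only $J_2$ is live.} Then $u=\ell/3$, $y+b\leq2\ell/3$ and $S(J)=y+S(J_2)$. We apply \eqref{eq:c1} to $J_2$, first with $e=\max(y,b)$ and then with $e=b$:
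\begin{align*}
S(J)&\leq y+\tfrac89\ell-\max(y,b)=\tfrac89\ell+\min(y,b)-b\leq\tfrac{11}{9}\ell-b\leq\tfrac43\ell-b,\\
S(J)&\leq y+\tfrac43\ell-2b\leq2(\ell-b).
\end{align*}
This proves \eqref{eq:c1}. If $x_*\in J$, then $x_*\in J_2$, and \eqref{eq:c2} for $J_2$ gives
\[
S(J)\leq\varphi(\tfrac23\ell,b)\leq\tfrac43\ell-2b.
\]
This is at most $\frac43\ell-b-a$ because $a\leq b$, and at most $2(\ell-b)-a$ because $a\leq\ell/2$. So \eqref{eq:c2} holds.
\end{proof}

\begin{theorem}\label{thm:clip}
For an $L$-Lipschitz continuous function, the clipped rule with any tie-breaking has $R_T\leq4L/3$.
\end{theorem}
\begin{proof}
The cell $[0,1]$ contains $x_*$. By \eqref{eq:c2}, $R_T=f(0)+f(1)+S([0,1])\leq4/3$.
\end{proof}

By \cref{thm:sharp}, the worst-case regret of the traditional rule is at least $10L/7>4L/3$ for every $T\geq9$, so it is not minimax optimal at any such horizon. By \cref{cor:start}, no choice of the initial point repairs this for large $T$. The next bound limits any further gain.

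\begin{proposition}\label{prop:lower}
The class of $L$-Lipschitz continuous functions $f\colon[0,1]\to\mathbb{R}$ has $V_T\geq L$ for all $T\geq2$.
\end{proposition}
\begin{proof}
Let $c$ be uniform on $[0,C]$, and let $f^+(x)=c+x$ and $f^-(x)=c+1-x$. Fix the randomness of the algorithm. Then $x_1$ is fixed, and $x_2\in[0,1]$ is a function of the first evaluation. The laws of this evaluation under $f^+$ and $f^-$ have total variation distance at most $1/C$. So the expected regrets of the first two queries in the two cases sum to
\[
\big(x_1+\E^+[x_2]\big)+\big(2-x_1-\E^-[x_2]\big)\geq2-1/C.
\]
Averaging over the randomness of the algorithm gives $V_T\geq1-1/(2C)$. Now let $C\to\infty$.
\end{proof}

\section{Regret analysis of the simpler Piyavskii--Shubert variants}
In \cite{gokcesu}, a query is charged to the cell that it splits. These cells are nested, and summing over their levels can cost a logarithm. We charge each query to a cell next to it at the end of the run, in the spirit of the sum over neighbors in \cite{ozaki}. These cells do not overlap. Recall that $M_T(d)=\max_{n\in\{1,\ldots,T\}}n\,d(\frac1{2n})$.

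\begin{lemma}\label{lem:simple}
Let $f\in\mathcal{F}_d$ and $f_*=0$. Then $f\leq2d(1/2)$ on $[0,1]$. On every cell of length $\ell$ split by the simpler rule, $f\leq d(\ell/2)+d(\ell)$.
\end{lemma}
\begin{proof}
The midpoint between a global minimizer and a global maximizer is within $1/2$ of both, which gives the first claim. A split cell has $\min(f_l,f_r)\leq d(\ell/2)$ by \cref{lem:valid}, and $|f_l-f_r|\leq d(\ell)$ by \cref{def:rules}. The maximum of $f$ on the cell is attained at a boundary point or at a local maximum of $f$. In both cases, it exceeds $\min(f_l,f_r)$ by at most $d(\ell)$.
\end{proof}

\begin{theorem}\label{thm:simple}
For $f\in\mathcal{F}_d$, the simpler rule has $R_T\leq10M_T(d)$.
\end{theorem}
\begin{proof}
Write $M=M_T(d)$. Let $s=1/(2n)$ for an integer $n\geq1$. If $n\leq T$, then $d(s)\leq2Ms$. Otherwise $d(s)\leq d(\frac1{2T})\leq M/T$. In both cases, $d(s)\leq M(2s+1/T)$.

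The length $\lambda$ of a cell that is current at time $T$ is a power of $1/2$. If $\lambda\leq1/4$, then \cref{lem:simple}, applied to its parent, shows that on this cell
\[
f\leq d(\lambda)+d(2\lambda)\leq M(6\lambda+2/T).
\]
If $\lambda\geq1/2$, the last bound holds as well, since $f\leq2d(1/2)\leq2M$. There are fewer than $T$ current cells, and their lengths sum to $1$. Every query except $0$ is the right boundary of one of them. Hence $R_T\leq f(0)+8M\leq10M$.
\end{proof}

For the lower bound we hide a well, as in \cite{gokcesu,malherbe}. Its shape must satisfy \cref{def:reg} both at the bottom and on the surrounding plateau, whose points are also extrema.

\begin{theorem}\label{thm:lowerd}
For every $d$ as in \cref{def:reg}, we have $V_T(\mathcal{F}_d)\geq M_T(d)/6$.
\end{theorem}
\begin{proof}
Fix $n\in\{1,\ldots,T\}$, and let $h=1/(2n)$ and $D=d(h)$. On $[0,h]$, the function $\psi(s)=s\,d(s)/(2h)$ is continuous and strictly increasing, with $\psi\leq d$ and $\psi(h)=D/2$. Define
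\[
g(s)=\begin{cases}
\psi(s),&0\leq s\leq h,\\
D-\psi(2h-s),&h\leq s\leq2h,\\
D,&s\geq2h,
\end{cases}
\]
and let $f_c(x)=g(|x-c|)$ for a multiple $c\in[0,1]$ of $2h$.

We check that $f_c\in\mathcal{F}_d$. Each end of $[0,1]$ equals $c$ or is at distance at least $2h$ from it. So the local extrema of $f_c$ are $c$ and the points with $|x_E-c|\geq2h$. Let $s=|x-x_E|$. If $s\geq h$, then $|f_c(x)-f_c(x_E)|\leq D\leq d(s)$. If $s<h$ and $x_E=c$, the difference is $\psi(s)\leq d(s)$. If $s<h$ and $x_E\neq c$, then $|x-c|\geq2h-s$, and the difference is at most $D-g(2h-s)=\psi(s)\leq d(s)$.

If $n=1$, then $f_0+f_1=D$. So the first query has expected regret at least $D/2$ on one of these two functions.

If $n\geq2$, take the $k=\lfloor n/2\rfloor+1$ centers $c=2j/n$, $0\leq j<k$. The sets $U_c=\{x:|x-c|<2h\}$ are disjoint. Run the algorithm on the constant function $D$. Let $\tau_c$ be the first time it queries $U_c$, with $\tau_c=T+1$ if this does not happen by time $T$. With the same randomness, the run on $f_c$ is identical before time $\tau_c$, so its regret is at least $D(\tau_c-1)$. The times $\tau_c\leq T$ are distinct and $k\leq T+1$, so $\sum_c(\tau_c-1)\geq k(k-1)/2$. Hence some $f_c$ has $\E[R_T]\geq D(k-1)/2\geq nD/6$. Maximizing over $n$ proves the theorem.
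\end{proof}

\begin{corollary}
Up to universal constants, both $V_T(\mathcal{F}_d)$ and the worst-case regret of the simpler rule equal $d(1/2)$ for convex $d$, and $T\,d(\frac1{2T})$ for concave $d$.
\end{corollary}
\begin{proof}
The ratio $d(s)/s$ is nondecreasing for convex $d$ and nonincreasing for concave $d$. So the maximum in $M_T(d)$ is attained at $n=1$ and at $n=T$, respectively.
\end{proof}

The corresponding upper bounds in \cite{gokcesu} are $d(1)(2\log T+3)$ and $4T\,d(\frac{\log(4T)}{2T})$. For example, when $d(s)=s\log(4/s)$, the latter is of order $\log^2T$, while the true order is $\log T$.

\section{Extensions}
\subsection{Optimizing over compact metric spaces}
Let $(X,\rho)$ be a compact metric space, and let $V_T(X,L)$ be the minimax regret over the $L$-Lipschitz functions $f\colon X\to\mathbb{R}$.

\begin{definition}\label{def:pack}
Let $P_T(X)$ be the supremum of $\sum_{i=1}^Tr_i$ over all points $z_0,\ldots,z_T\in X$ and radii $r_0=0$, $r_1,\ldots,r_T\geq0$ such that $r_i+r_j\leq\rho(z_i,z_j)$ whenever $i\neq j$.
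\end{definition}

Eppstein \cite{eppstein} studied the computation of such sums of radii for given centers. The upper bound below follows from the pairwise inequality of Ozaki and Liu \cite{ozaki}, which rests on a separation property also found in \cite{bouttier}. Our contribution is the matching lower bound. A well hidden in a constant function captures only one radius at a time. We instead raise a plateau in each ball, so that the algorithm pays for looking inside, and hide the well in one of the plateaus. Local perturbations of a fixed function were used for certified optimization in \cite{bachoc}.

\begin{theorem}\label{thm:metric}
For every compact metric space $X$ and every $T$,
\[
\tfrac16L\,P_T(X)\leq V_T(X,L)\leq3L\,P_T(X).
\]
The upper bound is achieved by \eqref{eq:env} with any initial point and any tie-breaking.
\end{theorem}
\begin{proof}
Let $L=1$. For the upper bound, let $f_*=0$. If $\tau<t$, then $F_{t-1}(x_t)\leq0$ gives $f(x_\tau)\leq\rho(x_\tau,x_t)$, and so $f(x_t)\leq2\rho(x_\tau,x_t)$. Also $f(x_t)\leq\rho(x_t,x_*)$. Hence $z_0=x_*$, $z_t=x_t$ and $r_t=f(x_t)/3$ are admissible in \cref{def:pack}, and $R_T\leq3P_T(X)$.

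For the lower bound, take admissible points and radii. For $1\leq i\leq T$, define
\begin{align*}
f_0(x)&=\max_{1\leq j\leq T}\min\big(r_j/3,\ (r_j-\rho(x,z_j))^+\big),\\
f_i(x)&=\min\big(f_0(x),\ \rho(x,z_i)-r_i/3\big),\\
U_i&=\{x:\rho(x,z_i)<2r_i/3\}.
\end{align*}
These functions are $1$-Lipschitz, with $\min f_0=f_0(z_0)=0$ and $\min f_i=-r_i/3$. The sets $U_i$ are disjoint, and $f_0\geq r_i/3$ on $U_i$.

We claim that $f_i=f_0$ outside $U_i$. There, $\rho(x,z_i)-r_i/3\geq r_i/3$, which bounds the term $j=i$ of $f_0(x)$. For $j\neq i$, admissibility and the triangle inequality give
\[
(r_j-\rho(x,z_j))^+\leq(\rho(x,z_i)-r_i)^+\leq\rho(x,z_i)-r_i/3,
\]
which proves the claim.

Let an algorithm have worst-case expected regret $V$, and let $p_i$ be the probability that it queries $U_i$ by time $T$ when run on $f_0$. Its regret on $f_0$ shows that
\[
V\geq\frac13\sum_{i=1}^Tp_ir_i.
\]
With probability $1-p_i$, the run on $f_i$ coincides with the run on $f_0$ and avoids $U_i$. Every query then costs at least $r_i/3$, so $V\geq(1-p_i)Tr_i/3$. Averaging over $i$,
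\[
V\geq\frac13\sum_{i=1}^T(1-p_i)r_i.
\]
The last two displayed bounds add up to $2V\geq\frac13\sum_ir_i$.
\end{proof}

\subsection{Consequences for specific domains}
By \cref{thm:metric}, a regret bound independent of the horizon is possible exactly when $\sup_TP_T(X)<\infty$. We give two examples. The first recovers the known H\"older rate \cite{gokcesu,holder}, with constants that depend on neither the dimension nor the exponent.

\begin{corollary}
Let $0<\alpha\leq1$. For the functions on $[0,1]^q$ with $|f(x)-f(y)|\leq L\|x-y\|_\infty^\alpha$, the minimax regret lies between $\frac1{12}LT^{1-\alpha/q}$ and $3LT^{1-\alpha/q}$.
\end{corollary}
\begin{proof}
Let $\rho(x,y)=\|x-y\|_\infty^\alpha$. For admissible radii, $s_i=r_i^{1/\alpha}$ satisfies $s_i\leq1$ and $s_i+s_j\leq\|z_i-z_j\|_\infty$. The open cubes with centers $z_i$ and half-sides $s_i$ are disjoint, and each meets $[0,1]^q$ in volume at least $s_i^q$. Thus $\sum_ir_i^{q/\alpha}\leq1$, and H\"older's inequality gives $P_T\leq T^{1-\alpha/q}$.

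Conversely, the grid of spacing $1/\lfloor T^{1/q}\rfloor$ has more than $T$ points. It admits the radii $r_i=T^{-\alpha/q}/2$, so $P_T\geq T^{1-\alpha/q}/2$.
\end{proof}

The second example shows that the logarithm in the Lipschitz bound of \cite{gokcesu} is necessary on a space whose covering numbers have the same order as those of $[0,1]$.

\begin{corollary}
Let $X=\{0\}\cup\{e_i/i:i\geq1\}\subset\ell_1$, where the $e_i$ are the unit vectors. Its covering number at radius $\epsilon$ is $\Theta(1/\epsilon)$, and $V_T(X,L)=\Theta(L\log T)$.
\end{corollary}
\begin{proof}
One ball covers all points with $i>1/\epsilon$, and the points with $i<1/\epsilon$ are more than $2\epsilon$ apart. This gives the covering number.

The choice $z_0=0$, $z_i=e_i/i$, $r_i=1/i$ shows that $P_T\geq\sum_{i\leq T}1/i$. Conversely, order any admissible radii as $r_1\geq\cdots\geq r_T$. If $r_k>0$, the $k+1$ points $z_0,\ldots,z_k$ are at least $r_k$ apart. Two of them have norm at most $1/k$, so $r_k\leq2/k$. Hence $P_T\leq2\sum_{i\leq T}1/i$, and \cref{thm:metric} applies.
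\end{proof}

\section{Limitations}
Several questions remain open. (1) We do not determine the minimax constant for Lipschitz functions on $[0,1]$. It lies in $[1,4/3]$, and we do not claim that $4/3$ is sharp for the clipped rule. (2) The finite-horizon factor in \cref{thm:main} is shown to be exact only at powers of two. (3) The universal constants for general regularities and metric spaces are not optimized. (4) All results assume exact evaluations and a known regularity.

\section{Conclusion}
The worst-case cumulative regret of the Piyavskii--Shubert algorithm, taken over all horizons, is exactly $3L/2$ for Lipschitz continuous functions, and exactly $H/2$ for Lipschitz smooth functions with a stationary minimizer. On each Lipschitz function, the algorithm is within a factor three of every no-regret method. It is nevertheless not minimax optimal, since clipping its queries lowers the guarantee to $4L/3$. For general regularities on the extrema and for general compact metric spaces, the minimax regret is given up to universal constants by $M_T(d)$ and $L\,P_T(X)$, respectively, and Piyavskii--Shubert variants achieve both rates.

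\end{document}
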